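# Minimax-Optimal Decentralized Satellite Learning on Every Inter-Plane Routing Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satellites that train a model on board exchange updates between orbit planes over a routing tree. The convergence guarantee of Yang et al. for this setting scales with the diameter $D$ of the tree, and so do the best known general bounds. We determine, up to absolute constants, the number of inter-plane rounds needed on every individual tree. Consider $N$ planes of $K$ satellites, each computing $RE$ stochastic gradients per round. For all small $\epsilon$, reaching squared gradient norm $\epsilon$ takes

$$\Theta\left(D+\kappa\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma^2}{NKRE\,\epsilon^2}\right)$$

rounds, where $\kappa$ is an explicit multiscale parameter of the tree. We also determine the effect of bounded dissimilarity at coarser accuracies. The upper bound uses one model-sized message per link, direction and round. The lower bound holds for all randomized algorithms with unrestricted messages. There are trees of diameter $\Theta(\sqrt N)$ and mean depth $\Theta(\log N)$ on which $\kappa=\Theta(\sqrt{\log\log N})$. Finally, we construct a routing tree that is optimal up to constants, and show that minimizing the diameter can inflate $\kappa$ by a factor of order $\sqrt N$.

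**Index Terms:** Satellite decentralized learning, RelaySum, non-convex optimization, minimax complexity, routing trees.

## I. Introduction

Earth observation constellations collect more data than they can download, which makes on-board training attractive. Satellites in one orbit plane have stable links and can average their updates cheaply. Different planes communicate over a sparse topology, so an update may need many rounds to cross the constellation. The number of inter-plane rounds is therefore a main cost of training.

Yang et al. [1] combine local updates and intra-plane averaging with RelaySum [2] on an inter-plane tree. For smooth non-convex losses, their main theorem [1, Theorem 2] bounds the number of rounds by

$$\mathcal O\left(\frac{\sigma^2}{N\epsilon^2}+\frac{C\sqrt D\,\sigma}{\rho\sqrt N\epsilon^{3/2}}+\frac{C\sqrt D}{\rho\epsilon}+\frac{C\sqrt{D(\sigma^2+\delta^2+\zeta^2)}}{\rho\sqrt N L\epsilon^{3/2}}\right)L\Delta. \tag{1}$$

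Here $\delta$ and $\zeta$ measure data dissimilarity, and $C$ and $\rho$ are constants of an augmented mixing matrix. On this basis they route over a minimum diameter spanning tree.

Sharper bounds are known in related models. In [3], hierarchical SGD is shown to have linear speedup in the total number of workers. In [4], the complexity $DL\Delta/\epsilon$ plus the centralized statistical term is attained and proved optimal on a worst-case graph, and [5] extends the lower bound to more graphs. In [6], the diameter is shown to be the right parameter when only the global loss is smooth. Push-pull methods are analyzed in [7], [8], the topology dependence of decentralized SGD in [9], and bandwidth limits in [10]. For a single data distribution, the average delay can replace the maximum delay [11]. These works leave open the complexity on a *given* tree when every local loss is smooth, as in [1].

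We answer this question, with the following contributions.

- We design a predictive relay scheme with the computation and communication budget of [1]. It divides the leading term of (1) by $KRE$ and removes both $\epsilon^{-3/2}$ terms. It replaces $C\sqrt D/\rho$, and the factor $D$ of [4], [6], by a parameter $\kappa$ that is at most twice the mean depth.
- We prove a matching lower bound on every tree, for all $K,R,E,\sigma,\delta$ and all $\epsilon\le\min\{L\Delta,\zeta^2\}$. The classical argument splits a hard function between two distant groups [4], [12], [13], and it is not tight here. Our instance makes planes at many distances cooperate.
- We show that a suitable shortest-path tree is an optimal routing tree up to constants.

Section II gives the system model and Section III the algorithm. Section IV states the upper and lower bounds. Section V treats tree selection, Section VI works out examples, and Section VII concludes. The main proofs are in the appendices.

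## II. System Model

### A. LEO Constellation

There are $N\ge2$ orbit planes with $K$ satellites each. The planes are the vertices of a tree $\mathcal T$ with hop distance $\operatorname{dist}$ and diameter $D$. Once a root is chosen, $d_i$ denotes the depth of plane $i$. A *centroid* is a vertex whose removal leaves components of at most $N/2$ vertices. Every tree has one.

### B. Decentralized Satellite Learning

Satellite $k$ of plane $i$ has a loss $f_{i,k}:\mathbb R^d\to\mathbb R$, and

$$f_i=\frac1K\sum_{k=1}^Kf_{i,k},\qquad f=\frac1N\sum_{i=1}^Nf_i .$$

Training starts at $x^0=0$, where $f(0)-\inf f\le\Delta$. As in [1], each of the $T$ iterations has two stages.

1. **Intra-plane stage.** The following is repeated $R$ times: every satellite makes $E$ calls to its stochastic gradient oracle, and then each plane communicates internally.
2. **Inter-plane stage.** Adjacent planes exchange messages once, and each plane shares what it received among its satellites.

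The *causal past* of a call made by plane $i$ in iteration $t$ consists of the earlier calls of plane $i$ and the calls of every other plane $i'$ in iterations up to $t-\operatorname{dist}(i,i')$.

An *algorithm* is specified for every dimension $d$. It chooses each query as a measurable function of a shared random seed and the answers in the causal past. In the lower bound, its output may depend on all answers.

## III. Algorithm Design

We first define the tree parameter that sets the learning rate, and then describe the aggregation scheme.

### A. Depth Profile of the Routing Tree

Fix a root and a target $0<\epsilon\le\min\{L\Delta,\zeta^2\}$, where $L,\sigma,\zeta$ are the constants of Section IV-A. Let $\mu_\ell$ be the fraction of planes with $d_i\ge2^\ell$. Define

$$\theta=\max\Big\{\frac1N,\frac{\sqrt\epsilon}{2\zeta}\Big\},\qquad m=\max\{\ell\ge0:\mu_\ell\ge\theta\},\qquad w_\ell=2^\ell\mu_\ell\,\mathbf 1\{\ell\le m\}.$$

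The index $m$ exists because $\mu_0\ge1/2\ge\theta$. A *window* is a set of consecutive nonnegative integers.

**Definition 1** (Tree Parameter). For a finitely supported sequence $w\ge0$, let $\kappa(w)$ be the largest number $\kappa$ with the following property: for some integer $h\ge0$ there are $4^h$ disjoint windows of length $h+1$, on each of which $\sum_\ell w_\ell^2\ge\kappa^2$.

We write $\kappa=\kappa(w)$ for the profile above, and set

$$T_\star(\epsilon)=2^m+\kappa\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma^2}{NKRE\,\epsilon^2}. \tag{2}$$

Let $W=\max_\ell w_\ell$, and let $\bar d$ be the mean depth. Then

$$\tfrac12\le W\le\kappa\le\min\big\{2\bar d,\;W\sqrt{1+\log_4(m+1)}\big\}. \tag{3}$$

Indeed, $h=0$ gives $\kappa\ge W$, and $\kappa\le\sum_\ell w_\ell\le2\bar d$. Every window must meet $\{0,\dots,m\}$, so $4^h\le m+1$, which gives the last bound.

### B. Predictive Relay Aggregation

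The root maintains the model $x^t$, with $x^t=0$ for $t\le0$. A distant plane knows only old models, so it uses the prediction

$$\hat x^t_\tau=2x^{t-\tau}-x^{t-2\tau}.$$

When it later learns the true model, it reports the resulting gradient error. Linear weight prediction is used in pipelined training [14]. The correction is in the spirit of error feedback [15] and optimistic learning with delays [16]. Messages are summed in transit as in RelaySum [2].

Only the planes in $\mathcal V=\{i:d_i<2^{m+1}\}$ take part. Let $q\ge1$ be the least power of two with $q\ge\sigma^2/(NKRE\epsilon)$. Plane $i$ has level $\ell_i=\lfloor\log_2\max\{1,d_i/q\}\rfloor$ and lag $\tau_i=2^{\ell_i+1}$, so $d_i<q\tau_i$. The symbol $\tilde\nabla f_i(x)$ denotes a fresh average of $qRE$ calls at $x$ from each satellite of plane $i$. It takes $q$ iterations to compute.

> **Algorithm 1: Predictive Relay Learning**
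>
> Set $\Omega=1+14\kappa/q$, $\eta=1/(125L\Omega)$ and $S=\lceil250\,\Omega L\Delta/\epsilon\rceil$. For $t=0,\dots,S-1$:
>
> 1. Each plane $i\in\mathcal V$ computes
> $$g_i^t=\tilde\nabla f_i(\hat x^t_{\tau_i})+\tilde\nabla f_i(x^{t-\tau_i})-\tilde\nabla f_i(\hat x^{t-\tau_i}_{\tau_i}).$$
> 2. It adds the step-$t$ messages of its children to $g_i^t$ and sends the sum to its parent.
> 3. The root forms $g^t=|\mathcal V|^{-1}\sum_{i\in\mathcal V}g_i^t$ and sends $x^{t+1}=x^t-\eta g^t$ down the tree.
>
> The root outputs a uniformly random $x^{\rm out}\in\{x^0,\dots,x^{S-1}\}$.

The steps are pipelined. Measure time in iterations, starting at $-2^{m+1}$. Plane $i$ computes $g_i^t$ between times $3qt-d_i$ and $3q(t+1)-d_i$. Its children's messages arrive at the end of this interval, and the root obtains $x^{t+1}$ at time $3q(t+1)$. The newest model that plane $i$ needs is $x^{t-\tau_i}$. It is either zero or arrives at time $3q(t-\tau_i)+d_i\le3qt-d_i$.

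The schedule is therefore feasible and takes

$$T=2^{m+1}+3qS \tag{4}$$

iterations. Each link carries at most one vector per direction and iteration. Plane $i$ stores $\mathcal O(\tau_i)$ past models.

## IV. Theoretical Analysis

### A. Preliminaries

We use the assumptions of [1]. All constants hidden in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Assumption 1** (Smoothness). Every $f_{i,k}$ is $L$-smooth.

**Assumption 2** (Bounded Variance). Each call uses a fresh independent sample and returns an unbiased estimate of $\nabla f_{i,k}(x)$ with variance at most $\sigma^2$.

**Assumption 3** (Intra-Orbit Dissimilarity). For all $i$ and $x$, $\frac1K\sum_k\|\nabla f_{i,k}(x)-\nabla f_i(x)\|^2\le\delta^2$.

**Assumption 4** (Inter-Orbit Dissimilarity). For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$. We allow $\zeta=\infty$.

Both bounds pass through the functional

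$$\|w\|_*=\sup\Big\{\Big[\sum_{j\ge0}\Big(\sum_{\ell\ge j}w_\ell e_{j\ell}\Big)^2\Big]^{1/2}:\ 0\le e_{j\ell}\le2^{j-\ell},\ \sum_{j,\ell}e_{j\ell}^2\le1\Big\}.$$

On nonnegative sequences it is monotone, positively homogeneous and subadditive. The left shift $(w_\ell)\mapsto(w_{\ell+1})$ does not increase it, as one sees by shifting both indices of $e$.

**Lemma 1** (Variational Form). $\kappa(w)\le\|w\|_*\le7\kappa(w)$.

Appendix A gives the proof.

### B. Convergence Analysis

The next lemma bounds the error caused by delays along an arbitrary trajectory.

**Lemma 2** (Bound of the Relay Error). Let $\phi_\ell$ be finitely many functions, where $\phi_\ell$ is $Lp_\ell$-smooth. Put $w'_\ell=2^\ell p_\ell$ and $\tau(\ell)=2^{\ell+1}$. Let $(x^t)_{t\in\mathbb Z}$ have finitely many nonzero increments, and define

$$r_\ell^t=\nabla\phi_\ell(x^t)-\nabla\phi_\ell(\hat x^t_{\tau(\ell)}),\qquad \mathcal E^t=\sum_\ell\big(r_\ell^t-r_\ell^{t-\tau(\ell)}\big).$$

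Then

$$\sum_t\|\mathcal E^t\|^2\le(51L\|w'\|_*)^2\sum_t\|x^{t+1}-x^t\|^2 .$$

Appendix B gives the proof. The lemma yields our upper bound, which is proved in Appendix C.

**Theorem 1** (Convergence Guarantee). Let Assumptions 1, 2 and 4 hold, and let $\epsilon\le\min\{L\Delta,\zeta^2\}$. For every tree and every root, Algorithm 1 uses $\mathcal O(T_\star(\epsilon))$ iterations and satisfies

$$\mathbb E\|\nabla f(x^{\rm out})\|^2=\frac1S\sum_{t=0}^{S-1}\mathbb E\|\nabla f(x^t)\|^2\le22\epsilon .$$

**Remark 1.** Up to a constant, $T_\star$ is at most the sum of the first and third terms of (1). We have $2^m\le D$ and $\kappa\le2D$, so it suffices to check that $C\sqrt D/\rho\ge2D$. In the notation of [1], $C_1\ge1$ and $N\pi_0\le1$ give $C\sqrt D\ge1$. Next, take a stacked state supported on its first block and summing to zero. For $D-1$ steps the mixing matrix copies this block into later blocks, so the state does not contract. Hence $1/\rho\ge2D$.

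### C. Lower Bound

We first build hard functions in fixed coordinates, and then hide the coordinates by a random embedding, following [17], [18].

Consider functions $F_1,\dots,F_N$ on $\mathbb R^{d_0}$ with mean $\bar F$. A *run* assigns a point to every call. A call of plane $i$ *exposes* a coordinate if the corresponding partial derivative of $F_i$ is nonzero at its point. The run is *$\gamma$-respecting* if, at every call, each coordinate of absolute value above $\gamma$ has been exposed in the causal past.

**Definition 2** (Hard Prototype). Smooth functions $F_i$ with bounded gradients form a hard prototype if there are $\gamma,\beta_0\in(0,1]$ and a coordinate $a_\star$ such that:

- **(P1)** $\|\nabla^2F_i\|=\mathcal O(1)$, $\ \bar F(0)-\inf\bar F=\mathcal O(L\Delta/\epsilon)$, and $\|\nabla F_i-\nabla\bar F\|=\mathcal O(\zeta/\sqrt\epsilon)$.
- **(P2)** For an absolute constant $c_0>0$, we have $\|\nabla\bar F(\xi)+\beta\xi\|\ge c_0$ for all $\beta\in[0,\beta_0]$ and all points $\xi$ with $|a_\star|\le\gamma$.
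- **(P3)** No $\gamma$-respecting run of $T$ iterations exposes $a_\star$.

**Lemma 3** (Random Embedding). Suppose a hard prototype exists. Then every $T$-iteration algorithm has $\mathbb E\|\nabla f(x^{\rm out})\|^2\ge c\epsilon$ on some instance that satisfies Assumptions 1–4 with exact gradients and $\delta=0$. Here $c>0$ is absolute.

**Lemma 4** (Existence of Hard Prototypes). If the root is a centroid and $T<\max\{2^m,\kappa L\Delta/\epsilon\}$, then a hard prototype exists.

These lemmas are proved in Appendices D and E. The idea of Lemma 4 is as follows. A set of at least half the planes holds a sequence of gates, and distant planes hold the keys. Each key has a small slope, but the keys of any gate together have a gradient of constant norm. A key is released only on a recent password, and it returns too late to put the algorithm ahead of one gate per $\Theta(\kappa)$ rounds. All distance scales in one window push on the same key, so their slopes add. This is why $\kappa$ can exceed $W$.

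**Theorem 2** (Matching Lower Bound). There is an absolute $c>0$ such that the following holds. Take any tree rooted at a centroid, any $K,R,E,\sigma,\delta$, and any $\epsilon\le\min\{L\Delta,\zeta^2\}$. For every algorithm with $1\le T<T_\star(\epsilon)/3$ iterations, some instance satisfying Assumptions 1–4 has

$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge c\epsilon .$$

Appendix F gives the proof. When $\epsilon\le4\zeta^2/N^2$ we have $\theta=1/N$. Then $2^m=\Theta(D)$, and $\kappa$ depends only on the rooted tree. Rescaling $\epsilon$ in Theorems 1 and 2 gives the following.

**Corollary 1** (Minimax Complexity). Root the tree at a centroid. For a sufficiently small absolute $c'>0$ and all $\epsilon\le c'\min\{L\Delta,\zeta^2/N^2\}$, the least number of iterations that guarantees $\mathbb E\|\nabla f(x^{\rm out})\|^2\le\epsilon$ is

$$\Theta\left(D+\kappa\frac{L\Delta}{\epsilon}+\frac{L\Delta\sigma^2}{NKRE\,\epsilon^2}\right).$$

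**Remark 2.** No amount of intra-plane work reduces the first two terms. For $\epsilon>\zeta^2$, Theorem 1 still applies with $\zeta$ replaced by $\sqrt\epsilon$, but we do not claim optimality there. The lower bound concerns high-dimensional problems with the oracle of Assumption 2. The upper bound concerns Algorithm 1, and we do not claim that the update rule of [1] attains it.

## V. System Optimization

### A. Problem Formulation

Let $\mathcal G$ be the connected graph of usable inter-plane links. Theorems 1 and 2 show that the relevant design problem is to minimize $T_\star(\epsilon)$ over the rooted spanning trees of $\mathcal G$.

### B. Routing Tree Optimization

As for the classical routing cost problem [19], it is enough to try shortest-path trees.

**Proposition 1.** Build one breadth-first tree from each vertex of $\mathcal G$, and keep the one with the least $T_\star(\epsilon)$. This tree minimizes $T_\star(\epsilon)$ over all rooted spanning trees.

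*Proof.* For a fixed root, a breadth-first tree minimizes all depths simultaneously. The quantities $\mu_\ell$, $m$, $w_\ell$ and $\kappa$ are nondecreasing in the depths. ∎

By Theorem 2, no algorithm on any spanning tree beats Algorithm 1 on this tree, up to absolute constants in time and accuracy. The search takes polynomial time. To evaluate $\kappa$, try each $h\le\log_4(m+1)$ and each window sum as a threshold, and pack windows greedily from the left.

## VI. Examples

We evaluate the bounds analytically and report no simulations.

### A. Chain Topology

On a chain rooted at its middle, $\mu_\ell\ge1/2$ whenever $2^\ell\le N/4$. Thus $\kappa=\Theta(N)$ for every $\epsilon\le\zeta^2$, in agreement with [4].

### B. A Tree with Many Distance Scales

Attach to a hub $4^{n-\ell}$ paths of length $2^\ell$, for each $\ell=0,\dots,n$, where $n\ge1$. Then $4^n\le N\le2\cdot4^n$, the hub is a centroid, and $1/8\le2^\ell\mu_\ell\le2$ for $\ell<n$. The diameter is $\Theta(\sqrt N)$ and the mean depth is $\Theta(\log N)$.

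Here $2^m=\Theta(\min\{\sqrt N,\zeta/\sqrt\epsilon\})$. Whenever $(h+1)4^h\le m$, Definition 1 gives $\kappa^2\ge(h+1)/64$. With (3), this yields $\kappa=\Theta(\sqrt{\log(m+2)})$. For large $N$, small $\epsilon$ and $\sigma=0$, the minimax complexity is therefore

$$\Theta\Big(\sqrt N+\sqrt{\log\log N}\;\frac{L\Delta}{\epsilon}\Big).$$

The diameter bounds [4], [6] give $\sqrt N\,L\Delta/\epsilon$. The two-group lower bound gives only order $L\Delta/\epsilon$, because $W\le2$ forces two groups of at least $\alpha N$ planes to be within distance $\mathcal O(1/\alpha)$.

### C. Minimum Diameter Trees

Take a cycle of length $2n+1$, a vertex $o$ on it, and the edge $vv'$ opposite to $o$. Attach a path of length $2n+2$ to $o$, and attach $n^2$ leaves to each of $v$ and $v'$. Let $\epsilon$ be small.

The unique minimum diameter spanning tree deletes $vv'$. This puts the two sets of leaves at distance $2n+2$, so $\kappa=\Theta(\sqrt N)$ for every root. A breadth-first tree from $v$ has $\bar d=\mathcal O(1)$, and hence $\kappa=\mathcal O(1)$.

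## VII. Conclusion

We determined the inter-plane round complexity of smooth non-convex satellite learning on every routing tree, for accuracies below the inter-orbit dissimilarity. It is governed by the multiscale parameter $\kappa$. A predictive relay scheme attains it, and a shortest-path tree optimizes it.

## Appendix A: Proof of Lemma 1

Assume $\kappa=\kappa(w)>0$. Take the $4^h$ windows of Definition 1. Let window $g$ start at $j(g)$, and put $\Sigma_g=\sum_{\ell\in g}w_\ell^2\ge\kappa^2$. For $\ell\in g$ set $e_\ell=2^{-h}\kappa w_\ell/\Sigma_g$. Then

$$\sum_{\ell\in g}e_\ell^2\le4^{-h},\qquad e_\ell\le2^{-h}\le2^{j(g)-\ell},\qquad \sum_{\ell\in g}w_\ell e_\ell=2^{-h}\kappa. \tag{5}$$

The array with entries $e_{j(g)\ell}=e_\ell$ for $\ell\in g$, and zeros elsewhere, shows that $\|w\|_*\ge\kappa$.

Conversely, let $h_j$ be the least $h$ with $\sum_{\ell=j}^{j+h}w_\ell^2>2\kappa^2$, or $\infty$ if there is none. Split the inner sum at $j+h_j$. For any feasible $e$, the Cauchy–Schwarz inequality and $w_\ell\le\kappa$ give

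$$\sum_{\ell\ge j}w_\ell e_{j\ell}\le\sqrt2\,\kappa\Big(\sum_\ell e_{j\ell}^2\Big)^{1/2}+2\kappa\,2^{-h_j}.$$

Suppose $h_j=h$, and let $h'=\lfloor h/2\rfloor$. Then the first or the last $h'+1$ indices of $[j,j+h]$ form a window whose sum of squares exceeds $\kappa^2$. By Definition 1, fewer than $4^{h'}$ such windows start in each residue class modulo $h'+1$. So at most $2(h'+1)4^{h'}\le(h+2)2^h$ indices $j$ have $h_j=h$. Consequently

$$\sum_j4^{-h_j}\le\sum_{h\ge0}(h+2)2^{-h}=6,$$

and $\|w\|_*\le(\sqrt2+2\sqrt6)\kappa\le7\kappa$. ∎

## Appendix B: Proof of Lemma 2

We use a Littlewood–Paley decomposition in time. Norms of sequences are $\ell^2(\mathbb Z)$ norms, $\mathsf S$ is the unit delay, and $v=(1-\mathsf S)x$. Assume $v\ne0$ and omit levels with $p_\ell=0$.

*Size of the residuals.* We have

$$x-\hat x_\tau=(1-\mathsf S^\tau)(1+\mathsf S+\dots+\mathsf S^{\tau-1})v .$$

At frequency $\alpha\in[-\pi,\pi]$, this filter has modulus at most $\tau\min\{\tau|\alpha|,2\pi/(\tau|\alpha|)\}$. Over dyadic $\tau$, the squares of these minima sum to at most $2\cdot\frac43\cdot2\pi<17$. Smoothness and Parseval's identity give

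$$\sum_\ell\frac{\|r_\ell\|^2}{(Lw'_\ell)^2}\le68\|v\|^2. \tag{6}$$

*High frequencies.* Smoothness also gives $\|(1-\mathsf S)r_\ell\|\le4Lp_\ell\|v\|$. For $j\ge0$, let $\Pi_j$ project onto the band $\pi2^{-j-1}<|\alpha|\le\pi2^{-j}$. On this band $|1-e^{\mathrm i\alpha}|\ge2^{-j}$, so

$$\|\Pi_jr_\ell\|\le4L\,2^{j-\ell}w'_\ell\|v\|. \tag{7}$$

Put $e_{j\ell}=\|\Pi_jr_\ell\|/(9Lw'_\ell\|v\|)$. By (6) and (7), $\sum e_{j\ell}^2\le1$ and $e_{j\ell}\le2^{j-\ell}$.

*Summation.* On band $j$, the filter $1-\mathsf S^{\tau(\ell)}$ has modulus at most $\min\{2,2\pi2^{\ell-j}\}$. Hence

$$\|\Pi_j\mathcal E\|\le9L\|v\|\Big(2\sum_{\ell\ge j}w'_\ell e_{j\ell}+2\pi\sum_{\ell<j}2^{\ell-j}w'_\ell e_{j\ell}\Big).$$

Since $\max_\ell w'_\ell\le\|w'\|_*$, the last sum is at most $3^{-1/2}\|w'\|_*(\sum_\ell e_{j\ell}^2)^{1/2}$. Taking the $\ell^2$ norm over $j$ gives

$$\|\mathcal E\|\le9(2+2\pi/\sqrt3)L\|w'\|_*\|v\|\le51L\|w'\|_*\|v\|. \qquad ∎$$

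## Appendix C: Proof of Theorem 1

The excluded planes have fraction $\mu_{m+1}<\theta$. This fraction is either zero or below $\sqrt\epsilon/(2\zeta)$, and $|\mathcal V|\ge N/2$. Let $\phi=|\mathcal V|^{-1}\sum_{i\in\mathcal V}f_i$. The deviations $\nabla f_i-\nabla f$ sum to zero over all planes, so $\|\nabla\phi-\nabla f\|\le\sqrt\epsilon$.

Let $\phi_\ell$ be the part of $\phi$ contributed by level $\ell$, and let $p_\ell$ be the fraction of $\mathcal V$ at that level. Then $w'_0\le1$, and $w'_\ell\le2w_{\ell+\log_2q}/q$ for $\ell\ge1$. By Lemma 1 and the shift property, $\|w'\|_*\le1+14\kappa/q=\Omega$.

Extend the trajectory by $x^t=x^S$ for $t>S$. For $0\le t<S$,

$$g^t=\nabla\phi(x^t)-\mathcal E^t+n^t,$$

where $n^t$ is the sampling noise. The samples of earlier steps determine the query points of step $t$. Therefore $\mathbb E\|n^t\|^2\le3\sigma^2/(qKRE|\mathcal V|)\le6\epsilon$.

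Smoothness and $\eta\le1/(2L)$ give

$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\frac{\|x^{t+1}-x^t\|^2}{4\eta}+\frac\eta2\|g^t-\nabla f(x^t)\|^2 .$$

The last squared norm is at most $3(\|\mathcal E^t\|^2+\epsilon+\|n^t\|^2)$. Sum over $t$ and apply Lemma 2 to each realization. Since $6\cdot51^2\le125^2$, the increment terms absorb the terms $\|\mathcal E^t\|^2$. Taking expectations,

$$\frac1S\sum_{t=0}^{S-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Delta}{\eta S}+21\epsilon\le22\epsilon .$$

By (4) and $\epsilon\le L\Delta$, we have $T\le2^{m+1}+753(q+14\kappa)L\Delta/\epsilon$. This is $\mathcal O(T_\star)$, because $q\le1+2\sigma^2/(NKRE\epsilon)$ and $\kappa\ge1/2$. ∎

## Appendix D: Proof of Lemma 3

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $U\in\mathbb R^{d\times d_0}$ have independent $\mathcal N(0,1/d)$ entries. For a radius $R_0$ chosen below, give every satellite of plane $i$ the loss

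$$f_i(x)=F_i(U^\top\varrho(x))+\tfrac12(\|x\|-R_0)_+^2,\qquad \varrho(x)=\Big(1-\Psi\Big(\frac{\|x\|}{4R_0}\Big)\Big)x .$$

The map $\varrho$ is the identity for $\|x\|\le2R_0$, and $\|\varrho\|\le4R_0$. Its first and second derivatives are $\mathcal O(1)$ and $\mathcal O(1/R_0)$.

*Regularity.* Let $G_0$ bound all $\|\nabla F_i\|$. Call $U$ *good* if $\|U^\top U-I\|\le\min\{1,c_0/(2G_0)\}$. The probability of this event tends to one as $d\to\infty$. For good $U$, the first term of $f_i$ has gradient norm at most some $G_1\ge G_0$ independent of $d$ and $R_0$. Take $R_0=(G_1+1)/\beta_0$. By the chain rule, the $f_i$ then inherit (P1).

*Large gradient.* Suppose $U$ is good and $\xi=U^\top\varrho(x)$ has $|a_\star|\le\gamma$. If $\|x\|\ge R_0+G_1+1$, the penalty gives $\|\nabla f(x)\|\ge1$. Otherwise $\varrho$ is the identity near $x$, and

$$U^\top\nabla f(x)=U^\top U\nabla\bar F(\xi)+\beta\xi\quad\text{for some }\beta\in[0,\beta_0].$$

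Then (P2) gives $\|\nabla f(x)\|\ge c_0/4$.

*The run is $\gamma$-respecting.* We use Gaussian conditioning, as in [20]. Fix the seed and one call. List its causal past chronologically, followed by the call itself, with queries $x_1,\dots,x_n$. Put $\xi_s=U^\top\varrho(x_s)$. Let $g_s$ be the gradient of the relevant $F_i$ at $\xi_s$, and let $\mathcal L_s=\operatorname{span}(g_1,\dots,g_{s-1})$.

The answer to call $s$ is determined by $x_s$ and $Ug_s$. Causal pasts are transitive, so $x_s$ is determined by the observations $(\xi_{s'},Ug_{s'})_{s'<s}$. These are adaptively chosen linear measurements of $U$.

Let $o_s$ be the Gram–Schmidt vectors of the points $\varrho(x_s)$, with $o_s=0$ in case of linear dependence. For $v\perp\mathcal L_s$, the functional $U\mapsto o_s^\top Uv$ is orthogonal to all earlier measurements, so it keeps its Gaussian law conditionally on them. Hence $\mathbb E\operatorname{dist}(U^\top o_s,\mathcal L_s)^2\le d_0/d$. Expanding $\varrho(x_n)$ in the $o_s$ gives

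$$\mathbb E\operatorname{dist}(\xi_n,\mathcal L_n)^2\le16R_0^2\,nd_0/d .$$

Treat the output as one more call whose causal past contains all calls. For large $d$, Markov's inequality and a union bound show that, with probability at least $1/2$, $U$ is good and all these distances are at most $\gamma$.

Unexposed coordinates vanish on $\mathcal L_n$. So on this event the run is $\gamma$-respecting, and by (P3) the output has $|a_\star|\le\gamma$. Thus, for some fixed good $U$,

$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge\tfrac12\min\{1,c_0/4\}^2 .$$

*Scaling.* Apply this argument to the losses $\frac{\epsilon}{C'L}f_i(Lx/\sqrt\epsilon)$, absorbing the change of units into the algorithm. For a large absolute $C'$, (P1) gives smoothness at most $L$, gap at most $\Delta$ and dissimilarity at most $\zeta$. Gradients are multiplied by $\sqrt\epsilon/C'$. ∎

## Appendix E: Proof of Lemma 4

Besides $\Psi$, we use

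$$P(v)=\int_0^v\Psi(t)\,dt,\qquad \Lambda(v)=\int_0^v\Psi(4t)\big(1-\Psi(t/4)\big)\,dt .$$

Thus $P(v)\ge(v-1)_+$. The function $\Lambda$ is bounded, vanishes for $v\le1/8$, and has slope $1$ on $[1/4,2]$. Fix also a smooth odd function $\omega$ with $0\le\omega'\le1$, $|\omega|\le2$, bounded $\omega''$, and $\omega(v)=v$ on $[-1,1]$. We use the standard fact that

$$\psi\ge0\ \text{ and }\ \|\nabla^2\psi\|\le M\quad\Longrightarrow\quad\|\nabla\psi\|^2\le2M\psi. \tag{8}$$

### Step 1: Splitting the Tree

Group the components left by removing the centroid into at most three classes of at most $N/2$ planes each. To do so, merge the two smallest classes while there are four or more.

For a class $\mathcal B$, let $\mathcal A$ be its complement. Then $|\mathcal A|\ge N/2$, and each $i\in\mathcal B$ is at distance $d_i$ from $\mathcal A$. Define

$$\mathcal B_\ell=\{i\in\mathcal B:\min(\lfloor\log_2d_i\rfloor,m)=\ell\},\qquad p_\ell=|\mathcal B_\ell|/N,\qquad w^{\mathcal B}_\ell=2^\ell p_\ell .$$

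### Step 2: The Case $T<2^m$

Choose $\mathcal B$ with $p_m\ge\theta/3$, and put $b=2/p_m$. Then $2\le b=\mathcal O(\zeta/\sqrt\epsilon)$. On $\mathbb R^2$ define

$$F_i(u,a)=4P(|u|/2)-\mathbf 1\{i\in\mathcal B_m\}\,b^2\omega(u/b)-\mathbf 1\{i\in\mathcal A\}\frac N{|\mathcal A|}\Psi(u)(2+\omega(a)).$$

Take $a_\star=a$ and $\gamma=\beta_0=1/4$. The Hessians are $\mathcal O(1)$ and the gradients are $\mathcal O(b)$. Also $\bar F(0)=0$ and $\bar F\ge-8$. This gives (P1).

Let $|a|\le\gamma$. If $u\ge1$, then $\partial_a\bar F=-1$. If $u\le1$, then $\partial_u\bar F\le-2$. This gives (P2).

At points with $|u|\le\gamma$, only planes in $\mathcal B_m$ expose $u$. No call in $\mathcal A$ has a call of such a plane in its causal past. So $|u|\le\gamma$ at all calls in $\mathcal A$, and $a$ is never exposed. This gives (P3).

### Step 3: Construction for $2^m\le T<\kappa L\Delta/\epsilon$

*Scales.* We have $w_\ell=\sum_{\mathcal B}\sum_{n\ge0}2^{-n}w^{\mathcal B}_{\ell+n}$. By subadditivity, the shift property and Lemma 1, some class has $\kappa':=\kappa(w^{\mathcal B})\ge\kappa/42$. Fix this class, its $4^h$ windows, and the numbers $e_\ell$ of (5) for $w^{\mathcal B}$. Set

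$$\lambda_\ell=2^\ell/\kappa',\qquad b_\ell=e_\ell\lambda_\ell,\qquad J=\lfloor7T/\kappa'\rfloor+1 .$$

The case assumption and $\kappa\ge w_m\ge2^m\theta$ give

$$J+\lambda_m=\mathcal O(L\Delta/\epsilon),\qquad \lambda_m=\mathcal O(\zeta/\sqrt\epsilon). \tag{9}$$

Call a level in a window *retained* if $b_\ell\ge1/4$. From now on, sums over $\ell$ run over retained levels. For a retained $\ell\in g$, (5) gives

$$\tfrac14\le b_\ell\le\lambda_{j(g)}\le\lambda_\ell\le\lambda_m .$$

Let $A_g=\sum_{\ell\in g}p_\ell b_\ell$. If no level were discarded, each $A_g$ would equal $2^{-h}$ by (5). The discarded levels contribute at most $1/4$ in total, since the fractions $p_\ell$ sum to at most $1$. Hence

$$A_g\le1,\qquad \Big(\sum_gA_g^2\Big)^{1/2}\ge\tfrac34. \tag{10}$$

*Coordinates.* Let $r$ range over $0,\dots,\lceil J/\lambda_0\rceil$. The point $\xi=(a,y,u)\in\mathbb R^{d_0}$ consists of:

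- a *chain* $a_1,\dots,a_J$, with the conventions $a_0=1$ and $a_{J+1}=0$;
- a vector $y=(s,z)$, made of a *clock* $s$ and *passwords* $z_{\ell,r}$ for the retained levels;
- *keys* $u_{g,r}$ for the windows.

Put $a_\star=a_J$ and $\gamma=1/(32\sqrt{d_0})$. Define a curve $Y(t)$ in $y$-space by

$$s(t)=t,\qquad z_{\ell,r}(t)=b_\ell\big(2-|t/\lambda_\ell-r|\big)_+ .$$

Since $\sum e_\ell^2\le1$, the curve is $\sqrt5$-Lipschitz and $\|Y(0)\|\le\sqrt5\lambda_m$.

Write $[\cdot]$ for rounding to a nearest integer. Gate $n$ has one key from each window, namely $\mathcal K_n=\{(g,[n/\lambda_{j(g)}])\}_g$. At level $\ell\in g$, key $(g,r)$ uses the password with index $\pi_\ell(r)=[r\lambda_{j(g)}/\lambda_\ell]$. For $(g,r)\in\mathcal K_n$ and $\ell\in g$,

$$|n/\lambda_{j(g)}-r|\le\tfrac12,\qquad |n/\lambda_\ell-\pi_\ell(r)|\le1. \tag{11}$$

*Functions.* Let $\varphi$ be smooth and even, with $\varphi=0$ on $[-\gamma,\gamma]$, $0\le\varphi''\le1$, and $\varphi''=1$ outside $[-2\gamma,2\gamma]$. For a vector $v$ with at most $d_0$ entries, put $Q(v)=\sum_c\varphi(v_c)$. Then

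$$\|\nabla Q(v)\|^2\le2Q(v)\le\|v\|^2,\qquad \|\nabla Q(v)-v\|\le\tfrac1{16}. \tag{12}$$

Introduce

$$\begin{aligned}
\nu(a)&=\sum_{l=1}^J\Psi(a_l)(1-\Psi(a_l)), &\Gamma(a)&=Y(0)+\sum_{l=1}^J\Psi(a_l)\big(Y(l)-Y(l-1)\big),\\
\chi_n(a)&=\Psi(a_n)\Big(1-\Psi\Big(2\sum_{l>n}\Psi(2a_l)\Big)\Big), &O_n(u)&=\Psi\big(200\,Q(u_{\mathcal K_n})\big).
\end{aligned}$$

The switch $\chi_n$ is adapted from [18]. The building blocks are

$$\begin{aligned}
\mathsf C&=\sum_{l=1}^J\big[P(-a_l)-\Lambda(a_l)-\Psi(a_{l+1})(2+\omega(a_l))\big],\\
\mathsf H&=\sqrt{(1+\nu(a))^2+2Q(y-\Gamma(a))},\\
\mathsf V&=2\sum_{g,r}P(|u_{g,r}|),\\
\mathsf G&=\sum_{n=0}^{J-1}\chi_n(a)\,O_n(u)\,\omega(a_{n+1}),\\
\mathsf K_\ell&=b_\ell^2\sum_r\Big(1-\Psi\Big(\tfrac12\Big|\frac s{\lambda_{j(g)}}-r\Big|\Big)\Big)\Psi\Big(\frac{2z_{\ell,\pi_\ell(r)}}{b_\ell}\Big)\,\omega\Big(\frac{u_{g,r}}{b_\ell}\Big)\qquad(\ell\in g).
\end{aligned}$$

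The term $\mathsf C$ forces the chain into a staircase shape, $\mathsf H$ ties $y$ to the curve, and $\mathsf V$ confines the keys. The term $\mathsf G$ holds the gates, and $\mathsf K_\ell$ releases the keys. With absolute constants $C_{\mathsf C},C_{\mathsf H}$ chosen in Step 5, set

$$F_i=C_{\mathsf C}\mathsf C+C_{\mathsf H}\mathsf H+\mathsf V-\mathbf 1\{i\in\mathcal A\}\frac N{|\mathcal A|}\mathsf G-\sum_\ell\mathbf 1\{i\in\mathcal B_\ell\}\mathsf K_\ell .$$

Their mean is $\bar F=C_{\mathsf C}\mathsf C+C_{\mathsf H}\mathsf H+\mathsf V-\mathsf G-\sum_\ell p_\ell\mathsf K_\ell$.

### Step 4: Verification of (P1)

The Hessians of $\mathsf C$ and $\mathsf V$ are tridiagonal with entries $\mathcal O(1)$. Their partial derivatives are also $\mathcal O(1)$.

For $\mathsf H$, applying (8) to $\Psi$ and $1-\Psi$ gives $\sum_l\Psi'(a_l)^2=\mathcal O(\nu)$. So the inner map $(a,y)\mapsto(1+\nu,y-\Gamma)$ has a Jacobian of squared norm $\mathcal O(1+\nu)$. By (12), the outer map $(t,v)\mapsto\sqrt{t^2+2Q(v)}$ has gradient norm at most $1$ and Hessian norm at most $2/t$. The second derivatives of the inner map contribute a diagonal matrix with entries $\mathcal O(1)$. Thus $\|\nabla^2\mathsf H\|=\mathcal O(1)$, and every partial derivative of $\mathsf H$ is $\mathcal O(1)$.

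On the support of $\chi_n$ we have $a_n\ge1/2$ and $\sum_{l>n}\Psi(2a_l)\le1/2$. These supports are therefore disjoint. By (8), the last sum has gradient $\mathcal O(1)$ there. By (12), $\nabla Q(u_{\mathcal K_n})$ is $\mathcal O(1)$ wherever $O_n$ is not locally constant. Hence $\mathsf G$, its gradient and its Hessian are $\mathcal O(1)$.

At most five summands of $\mathsf K_\ell$ are active at any point, and every factor varies on a scale of order at least $b_\ell$. Using also $|\omega(v)|\le|v|$, we get, for an absolute $C_{\mathsf K}$,

$$\|\nabla^2\mathsf K_\ell\|=\mathcal O(1),\qquad \|\nabla\mathsf K_\ell\|=\mathcal O(b_\ell),\qquad \|\nabla_y\mathsf K_\ell\|\le C_{\mathsf K}\|u\|_\infty. \tag{13}$$

Each plane holds at most one $\mathsf K_\ell$. So the $F_i$ have bounded gradients, Hessians $\mathcal O(1)$, and dissimilarity $\mathcal O(1+\lambda_m)$.

For the gap, $\bar F(0)=\mathcal O(1+\lambda_m)$ and $\mathsf C\ge-\mathcal O(J)$. The inequality $A_g|v|\le A_g+P(|v|)$ gives

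$$\mathsf V-\sum_\ell p_\ell\mathsf K_\ell\ge-5\sum_gA_g\ge-5\lambda_m .$$

The gap is thus $\mathcal O(J+\lambda_m)$, and (9) yields (P1).

### Step 5: Verification of (P2)

Set $C_{\mathsf H}=17(C_{\mathsf K}+3)$. Choose $C_{\mathsf C}$ larger than $3$ plus the absolute bound on $|\partial_{a_l}(C_{\mathsf H}\mathsf H-\mathsf G)|$ from Step 4. Let $c_0\le1/4$ be a small absolute constant, and put $\beta_0=c_0/(1+\max_{0\le n\le J}\|Y(n)\|)$.

Suppose, for a contradiction, that $|a_J|\le\gamma$, $\beta\in[0,\beta_0]$ and $\|\nabla\bar F(\xi)+\beta\xi\|<c_0$.

*(a) The chain is a staircase.* If $a_l\le2$, the choice of $C_{\mathsf C}$ forces $\partial_{a_l}\mathsf C>-1$. Every term of $\mathsf C$ is nonincreasing in every coordinate. Its three types of terms then show, in turn, that $a_l>-1$, $a_l<1/4$ and $a_{l+1}<1$. So for some $0\le n<J$,

$$a_l>2\quad(1\le l\le n),\qquad -1<a_l<\tfrac14\quad(l>n).$$

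Near this point $\nu=0$, $\Gamma=Y(n)$ and $\mathsf G=O_n(u)\,a_{n+1}$.

*(b) Gate $n$ is almost closed.* We have $\partial_{a_{n+1}}\bar F\le-O_n(u)$, so $O_n(u)\le2c_0<1$. By (8), $\|\nabla_u\mathsf G\|=\mathcal O(\sqrt{c_0})$. Moreover $Q(u_{\mathcal K_n})<1/200$, so (12) gives $\|u_{\mathcal K_n}\|\le1/4$.

*(c) All keys are bounded.* Suppose $|u_{g,r}|\ge1$. In this coordinate, $\mathsf V$ and $\beta\xi$ together contribute at least $2$ in absolute value. The other terms contribute at most $A_g+\mathcal O(\sqrt{c_0})$. By (10), this is impossible for small $c_0$. Hence $\|u\|_\infty\le1$.

*(d) The vector $y$ is close to the curve.* Let $v=y-Y(n)$, and suppose $\|v\|\ge1/8$. By (12), the derivative of $\mathsf H$ in the direction $v/\|v\|$ is at least

$$\frac{\|v\|-1/16}{\sqrt{1+\|v\|^2}}\ge\frac1{17}.$$

By (13) and (c), the component of $\nabla\bar F+\beta\xi$ in this direction is at least $C_{\mathsf H}/17-C_{\mathsf K}-\beta\|Y(n)\|\ge2$. This is impossible, so $\|v\|<1/8$.

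*(e) The keys of gate $n$ have a large gradient.* Let $(g,r)\in\mathcal K_n$, and let $\ell\in g$ be retained. By (d) and (11), $|s/\lambda_{j(g)}-r|\le1$ and $z_{\ell,\pi_\ell(r)}\ge b_\ell/2$. Both cutoff factors of this key in $\mathsf K_\ell$ therefore equal $1$. Since $b\,\omega'(v/b)\ge b-|v|$ for $b>0$,

$$\partial_{u_{g,r}}\sum_\ell p_\ell\mathsf K_\ell=\sum_{\ell\in g}p_\ell b_\ell\,\omega'(u_{g,r}/b_\ell)\ge A_g-|u_{g,r}| .$$

By (10) and (b), these derivatives form a vector of norm at least $1/2$. In the same coordinates $\nabla\mathsf V$ vanishes, while $\nabla\mathsf G$ and $\beta\xi$ have norm $\mathcal O(\sqrt{c_0})$. For small $c_0$ this is a contradiction, which proves (P2).

### Step 6: Verification of (P3)

Fix a $\gamma$-respecting run. For $l\ge1$, let $t_l$ be the first iteration in which some $a_{l'}$ with $l'\ge l$ is exposed, or $\infty$ if there is none. Put $t_0=0$. The sequence $(t_l)$ is nondecreasing.

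*Passwords.* At the first call that exposes $z_{\ell,r}$, this coordinate is at most $\gamma<b_\ell/4$ in absolute value. Only $\mathsf H$ can expose it there, and only if the corresponding entry of $\Gamma(a)$ is nonzero. So either $z_{\ell,r}(0)\ne0$, or $a_l>1/2$ for some $l$ with $z_{\ell,r}(l)\ne z_{\ell,r}(l-1)$. In both cases,

$$\text{the call occurs in iteration }t_l\text{ or later, for some integer }l\ge0\text{ with }l>\lambda_\ell(r-2). \tag{14}$$

*Gates.* Suppose $t_{n+1}<\infty$. Consider the first call that exposes a chain coordinate of index above $n$. All such coordinates are at most $\gamma$ in absolute value at this call. Their derivatives then vanish in every term except the $n$-th summand of $\mathsf G$. So the call belongs to a plane of $\mathcal A$ and has $O_n(u)>0$. Hence some key $(g,r)\in\mathcal K_n$ is exposed in its causal past.

*Keys.* Take the earliest call in that causal past that exposes this key. It has $|u_{g,r}|\le\gamma$, so neither $\mathsf V$ nor $\mathsf G$ is responsible. The call therefore belongs to a plane of $\mathcal B_\ell$ for some retained $\ell\in g$, and it has $z_{\ell,\pi_\ell(r)}>b_\ell/4>\gamma$. That password was exposed earlier, and the plane is at least $2^\ell$ hops from $\mathcal A$. By (11) and (14),

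$$t_{n+1}\ge t_l+2^\ell\qquad\text{for some }l\ge0\text{ with }l>n-3\lambda_\ell .$$

In particular $l\le n$. Since $\lambda_\ell\ge1/4$, we have $n+1-l\le7\lambda_\ell=7\cdot2^\ell/\kappa'$. Thus

$$t_{n+1}\ge t_l+\kappa'(n+1-l)/7 .$$

By induction, $t_n\ge\kappa'n/7$ for all $n$. So $t_J>T$, which proves (P3). ∎

## Appendix F: Proof of Theorem 2

If $T<T_\star/3$, then $T$ is smaller than one of the three terms of (2). Lemmas 3 and 4 cover the first two terms.

For the third we use [18, Theorem 3]. It provides absolute constants $c_1,c_2>0$ with the following property for $\varepsilon\le c_1\sqrt{L\Delta}$. Any randomized algorithm that guarantees $\mathbb E\|\nabla f(x)\|\le\varepsilon$, for all $L$-smooth $f$ with gap at most $\Delta$ and all unbiased oracles with variance at most $\sigma^2$, needs at least $c_2L\Delta\sigma^2/\varepsilon^4$ queries. The output counts as a query.

Give all satellites the same loss and oracle, so that both dissimilarities vanish. A single machine can simulate the constellation with

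$$NKRE\,T+1\le2NKRE\,T<2L\Delta\sigma^2/\epsilon^2$$

queries. Take $\varepsilon^2=c\epsilon$ with $c\le\min\{c_1^2,\sqrt{c_2/2}\}$. Some instance then has $\mathbb E\|\nabla f(x^{\rm out})\|>\varepsilon$, and Jensen's inequality completes the proof. ∎
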